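# Fewer than n+1 extremal points in multivariate Chebyshev approximation of random series

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $B\subset R^m$ be compact, let $\Pi_d$ be the space of real polynomials of degree at most $d$, and put $n=\dim\Pi_d$. A best approximation to $f\in C(B)$ is a $p\in\Pi_d$ with

$$\|f-p\|=E_d(f):=\min_{v\in\Pi_d}\|f-v\|,\qquad \|g\|=\max_{x\in B}|g(x)|. \tag{1.1}$$

The points where $|f-p|=E_d(f)$ are the extremal points of $p$. We study $r=r_d(f)$, the least number of extremal points that a best approximation has.

On an interval $r\ge n+1$, and the classical Newton iteration depends on this. For smooth $f$ and interior extremal points $x^j$ it solves

$$(f-p)(x^j)=\pm E,\qquad \nabla(f-p)(x^j)=0,\qquad j=1,\dots,r, \tag{1.2}$$

for $p$, $E$ and the $x^j$. This system lacks $n+1-r$ equations. Hettich [7] completed it by the dual equations in order to cover $r<n+1$. At the end of that paper, on the strength of computations by Wetterling, he suggested that for $m>1$ this case is the rule.

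That the case can occur is classical (cf. [11,13]). See [8,14] for its bearing on uniqueness and strong uniqueness, and [6] for later computations. How often it occurs cannot be decided by a genericity argument. For each $d$ we have $r=n+1$ on an open set of $C^2$-functions, obtained by prescribing nondegenerate extrema of suitable signs at $n+1$ points in general position. For random semidefinite programs a comparable question was answered by means of rotation invariance [1], which a fixed space of polynomials does not have.

We prove Hettich's rule for a class of random smooth functions. By Bernstein's dyadic argument, $E_d(f)=O(d^{-s})$ holds exactly when $f=\sum 2^{-sj}\varphi_j$ with uniformly bounded $\varphi_j\in\Pi_{2^j}$. We choose these terms at random:

$$f=f_0+\sum_{j=0}^\infty 2^{-sj}\varphi_j . \tag{1.3}$$

Here $f_0$ is any fixed $C^\infty$-function, $s>2$, and the $\varphi_j$ are independent Gaussian polynomials of degree $2^j$, conditioned on $\|\varphi_j\|\le1$.

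Fix $0<\vartheta\le1$, and call $d$ *admissible* if no power of 2 lies strictly between $d$ and $(1+\vartheta)d$. For every $m\ge2$ and every $B$ with a cone condition, Theorem 7.1 gives a $c>0$ such that

$$\operatorname{Prob}\{r_d(f)\le(1-c)n\}\ \ge\ 1-e^{-cn} \tag{1.4}$$

for all large admissible $d$. Thus the number of missing equations in (1.2) is proportional to $n$. It follows that, almost surely, the degrees with a strongly unique best approximation have density zero. For $m=1$ the same series has $r=n+1$ in every degree.

The proof has two parts. In Sections 4 and 5 we construct a periodic function with fewer extrema per unit volume than the polynomials have degrees of freedom. Wherever the tail of (1.3) resembles this function, the error function must resemble it too. Such a local shortage of extremal points might still be made up elsewhere in $B$. This is excluded by the method of Section 6, an injective change of variables which would expand volume too much if $r$ were close to $n+1$.

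**2. Notation.** The degree may be either the total degree or the degree in each variable separately. The following symbols keep their meaning throughout.

| Symbol | Meaning |
|---|---|
| $\gamma_D$ | Gaussian measure on $\Pi_D$; (3.1) |
| $Q(u)$ | the set of $\varphi\in\Pi_D$ with $\lvert\varphi\rvert\le u$ on $B$, for a function $u$ |
| $\mu,\ S$ | the extremal measure and its support; Theorem 3.1 |
| $K$ | a convex body of frequencies; Theorem 4.1 |
| $\Lambda$ | $(2\pi)^{-m}\operatorname{vol}K$ times the volume of the unit ball |
| $B_1,\ B_0$ | the ball of Theorem 4.1, and the concentric ball of half its radius |
| $e_0,\ X,\ \kappa$ | a periodic function, its extrema, their relative density; Theorem 5.1 |
| $b_{y,R}$ | a polynomial concentrated near $y$; (6.3) |
| $T_\ell,\ U_\ell$ | the Chebyshev polynomials of the first and second kind |

The *rescaling* of a function $g$ at $y$ is $z\mapsto g(y+z/d)$. The *spectrum* of a bounded function on $R^m$ is the support of its Fourier transform. The phrase "for large $d$" means that all other parameters have been fixed first. The classical inequalities of Bernstein, Markov and Jackson are used freely.

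**3. Conditions for best approximations.** We work under two assumptions.

<u>Assumption 3.1</u>. The nonempty compact set $B$ is a union of convex sets, each containing a ball of one fixed radius $\rho>0$.

This covers convex bodies, closures of bounded Lipschitz domains, and the regions considered in [7].

<u>Assumption 3.2</u>. The function $f$ is given by (1.3), with $f_0\in C^\infty(R^m)$ and $s>2$. For a fixed $\sigma>0$, let $\gamma_D$ be the probability measure on $\Pi_D$ with density proportional to

$$\exp\Big(-\frac{D^m}{2\sigma^2}\int_B\varphi^2\,dx\Big). \tag{3.1}$$

The $\varphi_j$ are independent, and $\varphi_j$ has the law $\gamma_{2^j}$ conditioned on $Q(1)$.

The factor $D^m$ makes the variance under $\gamma_D$ of order $\sigma^2$ at interior points. The function $f$ is $C^2$ in the interior of $B$. If $s>2k$, its derivatives up to order $k$ are continuous on all of $B$.

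We quote three facts.

(F1) A Gaussian measure satisfies $\gamma(\theta A+(1-\theta)A')\ge\gamma(A)^\theta\gamma(A')^{1-\theta}$ for compact $A,A'$ and $0<\theta<1$ (cf. [12]).

(F2) For a standard Gaussian vector conditioned on a convex body, a 1-Lipschitz function falls below its mean by $u$ or more with probability at most $e^{-u^2/2}$ (cf. [4]).

(F3) A convex function $\Phi:R^N\to R$ is differentiable at almost every $x$, and almost every $x$ lies in the relative interior of the convex set $\{x':\Phi(x')=\Phi(x)+\nabla\Phi(x)\cdot(x'-x)\}$ (cf. [5,10]).

Let $f\notin\Pi_d$. An *extremal measure* is a signed measure $\mu$ on $B$ of total variation 1 which annihilates $\Pi_d$ and satisfies $\mu(f)=E_d(f)$. By duality and Carathéodory's theorem there is one with finite support. Every extremal measure is carried by the extremal points of every best approximation $p$, and has there the sign of $f-p$.

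<u>Theorem 3.1</u>. Almost surely the following holds for every $d$.

(i) $f\notin\Pi_d$, and $f$ has exactly one extremal measure $\mu$. Its support $S$ is finite, and $\dim\Pi_d|_S=|S|-1$.

(ii) Some best approximation has exactly the extremal points $S$. Hence $r=|S|\le n+1$.

<u>Proof</u>. Fix $j$ and condition on all terms except $\varphi_j$. Then $\varphi_j$ has a density, and $E_d(f)$ is a convex function of $\varphi_j\in\Pi_{2^j}$. So almost surely $f\notin\Pi_d$ and the conclusions of (F3) hold at $\varphi_j$, for all $j$ and $d$.

Each extremal measure defines a subgradient. Two of them therefore agree on all polynomials, and so coincide. If $S$ carried an annihilating measure not proportional to $\mu$, we could add a small multiple of it to $\mu$ and normalize. This would give a second extremal measure. Thus (i) holds.

Let $p$ be a best approximation, $e=f-p$ and $E=E_d(f)$. Choose a polynomial $v$ with $\|v-e\|<E/2$ and put

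$$u(x)=-\delta\, v(x)\prod_{y\in S}|x-y|^2 .$$

For small $\delta>0$ we have $|e+u|<E$ outside $S$. Since $\mu(u)=0$, it follows that $E_d(f+u)=E$. By (F3), applied with $2^j\ge\deg u$, also $E_d(f-\tau u)=E$ for some $\tau>0$. Let $p'$ be a best approximation to $f-\tau u$. Then

$$f-\frac{\tau p+p'}{1+\tau}=\frac{\tau(e+u)+(f-\tau u-p')}{1+\tau}$$

has modulus at most $E$, with strict inequality outside $S$. This proves (ii). ∎

A best approximation $p$ is *strongly unique* if $\|f-v\|\ge\|f-p\|+c\|v-p\|$ for some $c>0$ and all $v\in\Pi_d$. In the situation of Theorem 3.1 this requires $r=n+1$. Indeed, a unique best approximation has the extremal set $S$. If $r\le n$, some $v\ne0$ vanishes on $S$, and then $\|f-p-\tau v\|=E+o(\tau)$.

**4. Polynomials near an interior point.** After rescaling, bounded polynomials behave like functions with spectrum in a fixed convex body. The body is defined by Bernstein's inequality; related constructions occur in pluripotential theory (cf. [2]).

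We say that a function $\psi$ on $R^m$ is *realized in degree $\lambda d$* if the following holds. For large $d$ and each $y\in B_1$ there is a polynomial of degree at most $\lambda d$ and modulus at most 1 on $B$, and its rescaling at $y$ tends to $\psi$, locally uniformly in $z$ and uniformly in $y$. Complex coefficients are allowed when $\psi$ is complex.

<u>Theorem 4.1</u>. Let $x_0$ be an interior point of $B$. There is a convex body $K=-K$ such that, for every $0<\varepsilon<1$, some closed ball $B_1\subset\operatorname{int}B$ with centre $x_0$ has the following properties.

(i) If $\lambda>0$ and $k\in\lambda(1-\varepsilon)K$, then $e^{ik\cdot z}$ is realized in degree $\lambda d$.

(ii) Let $p_d\in\Pi_d$ be uniformly bounded on $B$ and $y_d\in B_1$, for a sequence $d\to\infty$. Then a subsequence of the rescalings of $p_d$ at $y_d$ converges, locally uniformly with all derivatives, to a bounded function with spectrum in $(1+\varepsilon)K$.

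<u>Proof</u>. Let $B^\delta$ be the closed $\delta$-neighbourhood of $B$. Let $K_\delta$ be the convex hull of all vectors

$$\nabla p(x_0)/\nu,\qquad \nu\ge1,\quad p\in\Pi_\nu,\quad |p|\le1\text{ on }B^\delta. \tag{4.1}$$

These sets increase as $\delta\downarrow0$. Let $K$ be the closure of their union. It is symmetric, it is bounded by Bernstein's inequality, and linear $p$ show that it has interior points. We shall take $B_1$ of radius $\delta/4$, with $\delta$ small.

(i) For small $\delta$ we have $(1-\varepsilon/2)K\subset K_\delta$. Hence $k=\sum\lambda_lk_l$ with nonzero vectors $k_l$ of the form (4.1), $\lambda_l>0$ and $\sum\lambda_l<\lambda$. By taking products and translating, it suffices to treat one term. For it we need polynomials of degree $\lambda_ld+O(1)$, bounded by 1 on $B^\delta$, whose rescalings at $x_0$ tend to $e^{i\lambda_lk_l\cdot z}$.

Let $k_l=\nabla p(x_0)/\nu$. Then $\xi_0=p(x_0)\in(-1,1)$, and we write $p=\cos\theta$. There is a polynomial $u$ with $0\le u(\xi)\le\sqrt{1-\xi^2}$ on $[-1,1]$ and equality at $\xi_0$. Since $-\log(1-\xi^2)$ is convex, one may take

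$$u(\xi)=\frac{1-\xi^2}{\sqrt{1-\xi_0^2}}\Big(1+\frac{\xi_0(\xi-\xi_0)}{N(1-\xi_0^2)}\Big)^N$$

with a large integer $N$. The polynomial $T_\ell(p)-i\,u(p)U_{\ell-1}(p)$ has modulus at most 1 on $B^\delta$. At $x_0+z/d$ it equals $e^{-i\ell\theta}+o(1)$. Now $\nabla\theta(x_0)=-\nu k_l/\sin\theta(x_0)$. So we choose $\ell=\lfloor\lambda_ld\sin\theta(x_0)/\nu\rfloor$ and multiply by $e^{i\ell\theta(x_0)}$.

(ii) Let $h(\xi)=\max_{k\in K}k\cdot\xi$. By translation in (4.1),

$$|\partial_\xi q(x)|\le\nu\,h(\xi)\max_{B^{2\delta}}|q|\qquad\text{for }q\in\Pi_\nu,\ |x-x_0|\le\delta. \tag{4.2}$$

Put

$$q_d(x)=p_d(x)\Big(1-\frac{|x-y_d|^2}{(1+\operatorname{diam}B)^2}\Big)^{\lfloor\varepsilon d/2\rfloor}.$$

Its degree is at most $(1+\varepsilon)d$, and the rescaled second factor tends to 1 with all derivatives.

Each point of $B^{3\delta}$ lies in the dilate, by the factor $1+3\delta/\rho$, of one of the convex sets in Assumption 3.1 about the centre of its ball. Chebyshev's inequality along a line gives $|p_d|\le T_{md}(1+6\delta/\rho)\|p_d\|$ there. Points outside $B$ stay a fixed distance from $y_d$. Hence, if $\delta$ is small in terms of $\varepsilon$, then $q_d$ is exponentially small on $B^{3\delta}\cap\{|x-y_d|\ge\delta/2\}$. By Markov's inequality each of its derivatives is exponentially small on $B^{2\delta}\cap\{|x-x_0|>\delta\}$.

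Together with (4.2), this shows that $M_l=d^{-l}\max_{B^{2\delta}}|\partial_\xi^lq_d|$ satisfies

$$M_0=O(1),\qquad M_{l+1}\le(1+\varepsilon)h(\xi)M_l+o(1).$$

So a subsequence of the rescalings converges with all derivatives. The limit $\psi$ satisfies $|\partial_\xi^l\psi|\le C((1+\varepsilon)h(\xi))^l$ for all $l$ and $\xi$. Its spectrum therefore lies in each slab $|k\cdot\xi|\le(1+\varepsilon)h(\xi)$, and hence in $(1+\varepsilon)K$. ∎

**5. A rigid error function.** In this section $m\ge2$. Functions with spectrum in $K$ have $(2\pi)^{-m}\operatorname{vol}K$ degrees of freedom per unit volume (cf. [9]). We shall pin them down with fewer points, using the gradients as well as the values.

The first lemma is a version of the stationarity argument of Ådlandsvik and Nenashev; compare [3]. For a finite nonempty $M\subset Z^{m-1}$ put

$$\varrho(M)=\max_{\emptyset\ne M'\subset M}\frac{|M'|}{1+\dim\operatorname{aff}M'} .$$

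<u>Lemma 5.1</u>. Let $\nu\ge\varrho(M)+m$. For almost all $y_1,\dots,y_\nu\in(R/2\pi Z)^{m-1}$, no nonzero sum $\sum_{\alpha\in M}c_\alpha e^{i\alpha\cdot y}$ vanishes together with its gradient at all these points.

<u>Proof</u>. Let $V(y_1,\dots,y_l)$ be the space of sums which vanish with their gradients at the points shown. By analyticity its dimension is constant almost everywhere. Let $a_l$ be the drop in dimension caused by the $l$-th point. It is the dimension of the space of jets $(v(y_l),\nabla v(y_l))$ with $v\in V(y_1,\dots,y_{l-1})$. Thus $m\ge a_1\ge a_2\ge\cdots$.

Suppose that $a_l=a_{l+1}=a>0$. Then, almost everywhere, the three spaces $V(y_1,\dots,y_{l-1})$, $V(y_1,\dots,y_l)$ and $V(y_2,\dots,y_l)$ have the same jets at a further point $y$. Replacing the points one at a time, we see that this space of jets does not depend on $y_1,\dots,y_{l-1}$, apart from a null set.

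Let $W$ be the smallest space containing almost all $V(y_1,\dots,y_{l-1})$. Its jets at almost every point have dimension $a$. It is translation invariant, so it is spanned by the exponentials of some $M'\subset M$. Hence $a=1+\dim\operatorname{aff}M'$.

Now impose $l+1$ points successively on $W$. The drops are nonincreasing, and the last one is $a_{l+1}=a$. So $|M'|\ge(l+1)a$, which gives $l+1\le\varrho(M)$.

From the index $\lfloor\varrho(M)\rfloor$ on, the $a_l$ therefore decrease strictly until they vanish, and $a_\nu=0$. This means that the elements of $V(y_1,\dots,y_{\nu-1})$ vanish almost everywhere, so they are zero. ∎

<u>Theorem 5.1</u>. Let $K=-K\subset R^m$ be a convex body, $m\ge2$. There are $k_0\in K$, a function $a$, and a discrete periodic set $X$ of density $\kappa(2\pi)^{-m}\operatorname{vol}K$ with $\kappa<1$, such that for every $0<\alpha<1$ the function

$$e_0(z)=(1-\alpha a(z))\cos(k_0\cdot z) \tag{5.1}$$

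is periodic with respect to a lattice and has the following properties.

(i) $a$ is a finite product of arithmetic means of functions $\frac12(1-\cos(k\cdot z+c))$.

(ii) $|e_0|\le1$, with equality exactly on $X$, and the extrema on $X$ are nondegenerate.

(iii) If $\psi$ is real and bounded, has spectrum in $\operatorname{int}K$, and satisfies $|e_0-\psi|\le1$, then $\psi=0$.

<u>Proof</u>. Let $k_0$ be a boundary point of $K$ nearest to the origin. After a rotation and a dilation, $k_0=(1,0,\dots,0)$. Then $k_1=1$ is the only supporting hyperplane at $k_0$, and $|k_1|\le1$ on $K$.

Let $v_0$ be the $(m-1)$-dimensional volume of the section $k_1=0$. The body $K$ contains the double cone over this section with vertices $\pm k_0$. As $m\ge2$, the cone has several supporting hyperplanes at $k_0$, so it is not all of $K$. Thus

$$\operatorname{vol}K>2v_0/m. \tag{5.2}$$

For a large $N$ consider the sets $M=\{\alpha\in Z^{m-1}:k+(0,\alpha/N)\in K\}$, $k\in R^m$. Up to translation there are finitely many. By Brunn's theorem all parallel sections have volume at most $v_0$, so $|M|\le v_0N^{m-1}+O(N^{m-2})$. A proper affine subspace contains $O(N^{m-2})$ points of $M$.

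Lemma 5.1 therefore gives $\nu=v_0N^{m-1}/m+O(N^{m-2})$ distinct points $y_l$ which serve for all these sets at once. Write $z=(z_1,z')$ and put

$$X=\pi Z\times\big(\{Ny_1,\dots,Ny_\nu\}+2\pi NZ^{m-1}\big),$$

$$a(z)=\prod_{l=1}^\nu\frac1{m-1}\sum_{\iota=1}^{m-1}\frac{1-\cos(z'_\iota/N-y_{l,\iota})}2 .$$

Properties (i) and (ii) are immediate. The density of $X$ is $2\nu N^{1-m}(2\pi)^{-m}$, so (5.2) gives $\kappa<1$ for large $N$.

Let $\psi$ be as in (iii). Then $(-1)^j\psi(\pi j,z')\ge0$ on $X$. Multiply $\psi(\cdot,z')$ by a positive Schwartz function $g$ whose spectrum is so small that the product has spectrum in $(-1,1)$. Poisson's formula gives $\sum_j(-1)^j\psi(\pi j,z')g(\pi j)=0$. Hence $\psi=0$ on $X$. The points of $X$ are then extrema of $e_0-\psi$, so $\nabla\psi=0$ on $X$ too.

The lattice $\pi Z\times2\pi NZ^{m-1}$ of periods of $X$ has the dual $\Gamma=2Z\times N^{-1}Z^{m-1}$. Smooth $\Gamma$-periodic Fourier multipliers are summable combinations of translations by periods, so they preserve the vanishing of $\psi$ and $\nabla\psi$ on $X$. A coset of $\Gamma$ meets $\operatorname{int}K$ in at most one hyperplane $k_1=\text{const}$. By a $\Gamma$-periodic partition of unity we may thus suppose that

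$$\psi(z)=\sum_{\alpha\in M}e^{i\alpha\cdot z'/N}\psi_\alpha(z).$$

Here $M$ is one of the sets above, and all the $\psi_\alpha$ are bounded with spectrum in one ball whose $\Gamma$-translates are disjoint.

By the sampling theorem, a bounded function with spectrum in that ball is zero if it vanishes on a coset of the period lattice. Applying this to $\psi$ and its $z'$-gradient, we obtain for each $l$

$$\sum_\alpha e^{i\alpha\cdot y_l}\psi_\alpha\equiv0,\qquad \sum_\alpha e^{i\alpha\cdot y_l}\Big(\frac{i\alpha}N\psi_\alpha+\nabla_{z'}\psi_\alpha\Big)\equiv0 .$$

So $\sum_\alpha\psi_\alpha(z)e^{i\alpha\cdot y}$ vanishes with its $y$-gradient at every $y_l$, for each $z$. By the choice of the $y_l$, all $\psi_\alpha$ are zero. ∎

If $K$ is dilated, the construction can be dilated with it, and $\kappa$ is unchanged.

**6. The method.** Split a function as $F=e+p$, where $p$ approximates $F$, and replace it by $e+w\Psi p$. Here $w$ is a positive weight and $\Psi$ is a linear map of $\Pi_d$. The Jacobian of this substitution is governed by the values of $w$ at the extremal points.

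<u>Theorem 6.1</u>. Let $g\in C(B)$, $\alpha>0$, $t>0$ and $D\ge2d$. Let $w\in\Pi_d$ satisfy $w\ge e^{-t}$ on $B$, and let $\Psi:\Pi_d\to\Pi_d$ be linear with $\det\Psi>0$. Suppose that a continuous function $\Delta$ satisfies

$$3\,|w\Psi p-p|\le\alpha\|p\|\,\Delta\quad\text{on }B,\qquad p\in\Pi_d .$$

Let $\mathcal A\subset Q(1)\subset\Pi_D$ be measurable. Assume that for each $\varphi\in\mathcal A$ the function $F=g+\alpha\varphi$ has $\|F\|<3/2$, has property (i) of Theorem 3.1, and satisfies

$$n+1-|S|+\#\{x\in S:w(x)<1\}\le N .$$

Then

$$\gamma_D(\mathcal A)\le\frac{e^{tN}}{\det\Psi}\,\exp\Big(\frac{D^m}{\sigma^2}\int_B\big(\Delta+\tfrac12\Delta^2\big)dx\Big)\,\gamma_D(Q(1+\Delta)). \tag{6.1}$$

<u>Proof</u>. For even $q\ge4$, let $p_q$ be the best approximation to $F$ in $L^q(B)$, with normalized Lebesgue measure. Put $e_q=F-p_q$. It is characterized by

$$\int_Be_q^{q-1}v\,dx=0,\qquad v\in\Pi_d. \tag{6.2}$$

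We work on the open set of $\varphi$ with $F\notin\Pi_d$. Let $\nu_q$ be the probability measure proportional to $e_q^{q-2}dx$. By the implicit function theorem, $p_q$ is smooth in $F$, and its derivative is the orthogonal projection $J$ onto $\Pi_d$ in $L^2(\nu_q)$. Define

$$\Theta_q(\varphi)=\varphi+\alpha^{-1}(w\Psi p_q-p_q)\in\Pi_D,$$

so that $g+\alpha\Theta_q(\varphi)=e_q+w\Psi p_q$.

This map is injective. If two points have the same image, then $e_q-e_q'=wv$ with $v=\Psi(p_q'-p_q)\in\Pi_d$. By (6.2), $\int(e_q^{q-1}-e_q'^{\,q-1})v\,dx=0$. The integrand is nonnegative, and positive wherever $v\ne0$. So $v=0$, and the two points coincide.

Sylvester's determinant identity gives the Jacobian

$$\det_{\Pi_D}\big(\mathrm{id}+(w\Psi-\mathrm{id})J\big)=\det_{\Pi_d}(Jw)\cdot\det\Psi .$$

The operator $Jw$ on $\Pi_d$ is self-adjoint in $L^2(\nu_q)$, with Rayleigh quotient $\int wv^2d\nu_q\big/\int v^2d\nu_q\ge e^{-t}$.

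Fix $\varphi\in\mathcal A$, put $E=E_d(F)$, and let $q\to\infty$. The $p_q$ are bounded, and their limit points are best uniform approximations (Pólya's algorithm). Hence $\|e_q\|$ and $\|e_q\|_{L^q}$ tend to $E$, and $\|p_q\|\le3$ eventually. Since $\int e_q^2\,d\nu_q\ge\|e_q\|_{L^q}^2$, we have $\int\big||e_q|-E\big|\,d\nu_q\to0$.

The measures $e_q\nu_q/E$ annihilate $\Pi_d$. Their total variation tends to 1, and their value on $F$ tends to $E$. By uniqueness they converge weakly to $\mu$. Every weak limit of the $\nu_q$ is then a probability measure dominating $|\mu|$, so $\nu_q\to|\mu|$.

The space $\Pi_d|_S$ has dimension $|S|-1$. Its elements vanishing where $w<1$ form a subspace of dimension at least $n-N$. Lift this subspace to one of the same dimension in $\Pi_d$. There the Rayleigh quotient is at least $1-o(1)$, uniformly. By the min-max principle, all but at most $N$ eigenvalues of $Jw$ are at least $1-o(1)$. Hence

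$$\liminf_{q\to\infty}\ \det_{\Pi_d}(Jw)\ge e^{-tN}.$$

On the part of $\mathcal A$ where $\|p_q\|\le3$, we have $|\Theta_q(\varphi)-\varphi|\le\Delta$. That part is mapped into $Q(1+\Delta)$, and the density (3.1) decreases at most by the exponential factor in (6.1). Changing variables and applying Fatou's lemma, we obtain (6.1). ∎

We next choose $w$ and $\Psi$. The map $\Psi$ will amplify by about $e^t$ the polynomials concentrated in certain small balls, and $w$ will damp them again. The count of these polynomials by a trace follows the idea of Landau [9].

For $y\in B_0$ and $R\ge1$, let $\ell$ be the least odd integer not below $d\operatorname{diam}B/R$, and put

$$b_{y,R}(x)=\Big(\frac{T_\ell(\xi)}{\ell\xi}\Big)^{2m},\qquad \xi=\frac{|x-y|}{\operatorname{diam}B}. \tag{6.3}$$

This is a polynomial in $x$ of degree $O(d/R+1)$. With $z=d(x-y)$ it satisfies

$$0\le b_{y,R}\le\min\{1,(R/|z|)^{2m}\}\quad\text{on }B. \tag{6.4}$$

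Its rescaling tends locally uniformly to $\beta(|z|/R)$, where $\beta(u)=(\sin u/u)^{2m}$. Given a spacing $L$, we call the points of $B_0\cap(L/d)Z^m$ *sites*.

<u>Theorem 6.2</u>. Let $0<\varepsilon\le1/10$. There are constants $C_0=C_0(m)$ and $C_1=C_1(K,\varepsilon)$ with the following property. Let $t>0$, and take successively $R$, $L$ and $d$ large enough. Then for every set $I$ of sites there are $w\in\Pi_d$ and a linear $\Psi:\Pi_d\to\Pi_d$ such that

(i) $w\ge e^{-t}$ on $B$, and $w\ge1$ on $B$ outside the balls $|x-y|\le(1+2\varepsilon)R/d$, $y\in I$;

(ii) $|w\Psi p-p|\le C_1\|p\|\sum_{y\in I}b_{y,R}$ on $B$, for all $p\in\Pi_d$;

(iii) $\log\det\Psi\ge(1-C_0\varepsilon)\,t\,|I|\,\Lambda R^m$.

<u>Proof</u>. By Weierstrass' theorem there are polynomials $G$ and $H$ such that, on $[0,1]$,

- $0\le G\le1$; $\ G(u)\le e^{-t}u^2$ for $u\le\beta(1)$; $\ G(u)\ge1-\varepsilon$ for $u\ge\beta(1-\varepsilon)$;
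- $-u\le H(u)\le1-e^{-t}$; $\ H(u)\le0$ for $u\le\beta(1+\varepsilon)$; $\ H(u)\ge1-2e^{-t}$ for $u\ge\beta(1)$.

Write $b_y=b_{y,R}$. For large $R$, the degrees of $G(b_y)$ and $H(b_y)$ are at most $\varepsilon d$. By (6.4), for large $L$, the sum of $b_y(x)$ over all sites except one nearest to $x$ is less than $\min\{e^{-t},\beta(1+\varepsilon)\}$. In particular $\sum_yb_y\le2$. Put

$$w=1-\sum_{y\in I}H(b_y).$$

Then (i) holds. Moreover,

$$w\le3,\qquad |w-1|\le\frac{\sum_{y\in I}b_y}{\beta(1+\varepsilon)},\qquad w\le3e^{-t}\ \text{ where some }b_y\ge\beta(1),\ y\in I. \tag{6.5}$$

Choose a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $(1-3\varepsilon)K$ and supported in $(1-2\varepsilon)K$. Let $\check\chi$ be its inverse Fourier transform, and put $g(z)=G(\beta(|z|/R))$. Before fixing $L$, choose $\omega$ so large that

$$\sum_{l\in Z^m}g(z+\omega l)\le1+\varepsilon,\qquad \omega^{-m}\sum_k\chi(k)\ge(1-\varepsilon)(2\pi)^{-m}\int\chi .$$

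Here and below $k$ runs through the finitely many points of $(2\pi/\omega)Z^m$ in the support of $\chi$. By Theorem 4.1, polynomials $P_{k,y}$ realize $e^{ik\cdot z}$ in degree $(1-\varepsilon)d$. Define

$$v_{k,y}=\big(\omega^{-m}\chi(k)\big)^{1/2}G(b_y)P_{k,y},\qquad A_yp=\operatorname{Re}\sum_k\langle p,v_{k,y}\rangle v_{k,y},$$

using the inner product of $L^2(B,d^mdx)$. Put $A=\sum_{y\in I}A_y$ and $\Psi=\mathrm{id}+e^tA$.

The operator $A$ is symmetric and positive semidefinite on $\Pi_d$. By dominated convergence,

$$\operatorname{tr}A_y=\sum_k\langle v_{k,y},v_{k,y}\rangle\ \to\ \omega^{-m}\sum_k\chi(k)\int g^2\ \ge\ (1-O(\varepsilon))\Lambda R^m .$$

The norm of $A$ is at most that of the Gram matrix of all the $v_{k,y}$. The diagonal block of a site converges to the Gram matrix of the functions $(\omega^{-m}\chi(k))^{1/2}g(z)e^{ik\cdot z}$. By Parseval's identity and the Cauchy–Schwarz inequality, the latter has norm at most $\sup_z\sum_lg(z+\omega l)^2\le1+\varepsilon$. Since $G(u)\le u/\beta(1)$, (6.4) makes the absolute row sums outside these blocks less than $\varepsilon$ for large $L$.

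So the eigenvalues $\lambda$ of $A$ lie in $[0,1+3\varepsilon]$. On this interval concavity gives $\log(1+e^t\lambda)\ge t\lambda/(1+3\varepsilon)$. Summation over the eigenvalues proves (iii).

Finally, $|A_yp(x)|\le G(b_y(x))\,c_y(x)\,\|p\|$, where

$$c_y(x)=d^m\int_B\Big|\omega^{-m}\sum_k\chi(k)P_{k,y}(x)\overline{P_{k,y}(x')}\Big|\,G(b_y(x'))\,dx' .$$

The function $c_y$ is bounded independently of $d$. By Poisson's formula, its rescaling tends locally uniformly to

$$\int\Big|\sum_l\check\chi(z-z'+\omega l)\Big|\,g(z')\,dz'\ \le\ (1+\varepsilon)\|\check\chi\|_{L^1}.$$

With (6.4) it follows that $b_yc_y\le C:=2\|\check\chi\|_{L^1}$ on all of $B$ for large $d$.

Where $b_y\le\beta(1)$, the bound on $G$ and (6.5) give $e^tw|A_yp|\le3Cb_y\|p\|$. Elsewhere (6.5) gives $e^tw|A_yp|\le3C\beta(1)^{-2}b_y\|p\|$. Adding the bound for $(w-1)p$ proves (ii). ∎

It is essential that $C_1$ does not depend on $t$ or $R$.

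**7. The number of extremal points.** We can now prove the result announced in (1.4).

<u>Theorem 7.1</u>. Let Assumptions 3.1 and 3.2 hold, and let $m\ge2$.

(i) For each $0<\vartheta\le1$ there is a $c>0$ such that, for all large $d$ with no power of 2 in the interval $(d,(1+\vartheta)d)$,

$$\operatorname{Prob}\{r_d(f)>(1-c)n\}\le e^{-cn}.$$

(ii) Almost surely, $r_d(f)\le n$ for a set of degrees $d$ of density one. For these degrees no best approximation is strongly unique.

We first fix the constants, and then prove three lemmas.

Take $K$ from Theorem 4.1 and $\kappa$ from Theorem 5.1. Choose $\kappa<\kappa_1<\kappa_2<1$, and then $0<\varepsilon\le1/10$ so small that

$$(1+2\varepsilon)^{2m}\kappa<\kappa_1,\qquad 1-C_0\varepsilon\ge\kappa_2,\qquad 1+2\varepsilon\le(1+\vartheta/2)(1-\varepsilon).$$

This fixes $B_1$ and $B_0$. Let $k_0,a,X$ be those of Theorem 5.1, dilated to the body $(1+2\varepsilon)K$.

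By Theorem 4.1 (i), $\cos(k_0\cdot z)$ is realized in degree $(1+\vartheta/2)d$. For some $l_*\ge1$, the function $(1-a)\cos(k_0\cdot z)$ is realized in degree $2^{l_*-1}d$. To see this, replace each cosine in Theorem 5.1 (i) by a polynomial realizing it; the result has values in $[0,1]$.

Let $d$ be admissible, and let $j_0$ be least with $2^{j_0}>d$. Then $(1+\vartheta)d\le2^{j_0}\le2d$. Subtracting an element of $\Pi_d$ and multiplying by a positive constant, we replace $f$ by

$$F=F_0+\sum_{l=0}^\infty\alpha_l\varphi_{j_0+l},\qquad \alpha_l=(1-2^{-s})2^{-sl},\qquad \sum_l\alpha_l=1. \tag{7.1}$$

By Jackson's theorem we may arrange that the nonrandom term $F_0$ tends to zero in $C^2$ as $d\to\infty$. Thus $\|F\|\le1+o(1)$. By Bernstein's inequality and $s>2$, any sequence of rescalings of such functions $F$ at points of $B_1$, with $d\to\infty$, has a subsequence converging locally in $C^2$.

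Let $e_0$ be (5.1) with $\alpha=\alpha_{l_*}$. For $y\in B_0$ put

$$\delta_y=\sup_{|z_0|\le2R}\Big(\int_{|z-z_0|\le1}|F(y+z/d)-e_0(z)|^2\,dz\Big)^{1/2}.$$

<u>Lemma 7.1</u>. There is an $\eta>0$ such that the following holds for large $R$ and then large $d$. If $\delta_y\le\eta$, every best approximation to $F$ has at most $\kappa_1\Lambda R^m$ extremal points in the ball $|x-y|\le(1+2\varepsilon)R/d$.

<u>Proof</u>. Let $\eta_1>0$. We claim that there are $\eta$ and $R_0$, independent of $R$, with the following property. If $d$ is large, $\delta_y\le\eta$, and $p$ is a best approximation, then the rescaling of $F-p$ is within $\eta_1$ of $e_0$ in $C^2$ on $|z|\le2R-R_0$.

Otherwise there are counterexamples with $\eta\to0$, $R_0\to\infty$ and $d/R\to\infty$. Shift the base point by a period of $e_0$, so that the offending point $z$ stays bounded. Along a subsequence the rescalings of $F$ tend to $e_0$ locally in $C^2$. By Theorem 4.1 (ii), those of $p$ tend to a bounded $\psi$ with spectrum in $(1+\varepsilon)K$. From $\|F-p\|\le\|F\|\le1+o(1)$ we obtain $|e_0-\psi|\le1$. Theorem 5.1 (iii) gives $\psi=0$, a contradiction.

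Now take $\eta_1$ small and $R$ large. Then $\|F-p\|\ge1-\eta_1$, so $|e_0|\ge1-2\eta_1$ at each rescaled extremal point in the ball. Such a point lies in a small neighbourhood of a point of $X$. In that neighbourhood $|F-p|$ is strictly concave, by Theorem 5.1 (ii), so there is at most one extremal point. The number of points of $X$ concerned is at most $((1+2\varepsilon)^{2m}\kappa+o(1))\Lambda R^m$ as $R\to\infty$. ∎

Call the cubes of the grid $d^{-1}Z^m$ which meet $B_1$ *cells*. For $\tau:B\to[0,1]$ put

$$|\tau|_*=d^m\sup_{B\setminus B_1}\tau+\sum_{\text{cells}}\ \sup_{\text{cell}}\tau .$$

This quantity is subadditive. For large $d$ we have

$$d^m\int_B\tau\le C|\tau|_*,\qquad |b_{y,R}|_*\le CR^m\quad(y\in B_0), \tag{7.2}$$

with $C$ independent of $R$. The second estimate follows from (6.4).

<u>Lemma 7.2</u>. Given $\lambda\ge1$, $0<\zeta<1$ and $M>0$, there is a $C$ such that, for large $d$, for $d\le D\le\lambda d$ and all $\tau:B\to[0,1]$,

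$$\gamma_D\big(Q(1-(1-\zeta)\tau)\big)\ge e^{-C|\tau|_*}\gamma_D(Q(1)),\qquad \gamma_D\big(Q(1+M\tau)\big)\le e^{C|\tau|_*}\gamma_D(Q(1)).$$

<u>Proof</u>. For $\Omega\subset B$ let $Q_\Omega=\{\varphi\in Q(1):|\varphi|\le\zeta\text{ on }\Omega\}$. Scaling gives $\gamma_D(Q_B)\ge\zeta^{\dim\Pi_D}\gamma_D(Q(1))$.

Suppose next that $\Omega$ is a union of $N$ cells. The elements of $Q(1)$ have gradient $O(d)$ on the cells. Hence $Q(1)$ is a union of $e^{CN}$ compact sets, each of diameter at most $\zeta$ in $C(\Omega)$. If $A$ is the one of largest measure, then $\frac12(A-A)\subset Q_\Omega$. Symmetry and (F1) give $\gamma_D(Q_\Omega)\ge e^{-CN}\gamma_D(Q(1))$.

For $0<u<1$ let $\Omega_u=B$ if $u<\sup_{B\setminus B_1}\tau$. Otherwise let $\Omega_u$ be the union of the cells on which $\sup\tau>u$. Then $\tau\le\int_0^11_{\Omega_u}du$. So $Q(1-(1-\zeta)\tau)$ contains the Minkowski average $\int_0^1Q_{\Omega_u}du$, which is a finite convex combination. The first inequality now follows from (F1).

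The second follows from the first, (F1), and the inclusion

$$\tfrac1{2M+1}\,Q(1+M\tau)+\tfrac{2M}{2M+1}\,Q(1-\tau/2)\subset Q(1).\qquad∎$$

Call a site $y$ *good* if $\delta_y\le\eta$. The number $N_1$ of all sites is of order $d^m$, and hence of order $n$.

<u>Lemma 7.3</u>. There is a $C_2$, independent of $R$ and $L$, such that the following holds for large $R$, for $L>6R$ and large $d$. With probability at least $1-e^{-c_1n}$ the number of good sites is at least

$$N_2=\big\lceil\tfrac14N_1e^{-C_2R^m}\big\rceil .$$

Here $c_1>0$ does not depend on $d$.

<u>Proof</u>. Put $\psi_l=\cos(k_0\cdot z)$ for $l\ne l_*$, and $\psi_{l_*}=(1-a)\cos(k_0\cdot z)$. Then $e_0=\sum\alpha_l\psi_l$. Choose $l_1\ge l_*$ and $\zeta>0$, independently of $R$, so that $\delta_y\le\eta/2$ holds for large $d$ as soon as

$$|\varphi_{j_0+l}(y+z/d)-\psi_l(z)|\le5\zeta\qquad\text{for }|z|\le3R,\quad 0\le l\le l_1. \tag{7.3}$$

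Fix $l\le l_1$, let $D=2^{j_0+l}$, and let $P$ realize $\psi_l$ at $y$. Let $b=b_{y,R'}$, where $R'$ is a multiple of $R$, depending on $\zeta$, such that $b\ge1-\zeta$ for $|z|\le3R$. For large $R$, the polynomial $u=(1-\zeta)bP$ belongs to $\Pi_D$. This is where admissibility is used.

The set $u+Q(1-(1-\zeta)b)$ lies in $Q(1)$, and for large $d$ its elements satisfy (7.3). Translating a symmetric set by $u$ multiplies its $\gamma_D$-measure by at least $\exp(-D^m\int_Bu^2/2\sigma^2)$. This is seen by averaging the density at $u+\varphi$ and $u-\varphi$. By Lemma 7.2 and (7.2), the condition (7.3) for this $l$ has probability at least $e^{-CR^m}$. Independence gives

$$\operatorname{Prob}\{\delta_y\le\eta/2\}\ge e^{-C_2R^m}.$$

Put $Z=\sum_y\max\{0,1-\delta_y/\eta\}$, summed over all sites. This is at most the number of good sites, and its mean is at least $\frac12N_1e^{-C_2R^m}$.

The balls of radius $3R/d$ about the sites are disjoint. Hence $Z$ is Lipschitz in $F\in L^2(B,d^mdx)$, with constant $\sqrt{N_1}/\eta$. Since $\sum\alpha_l^2\le1$ and $2^{j_0+l}\ge d$, it is Lipschitz with constant $\sigma\sqrt{N_1}/\eta$ in the standard Gaussian coordinates of all the terms of (7.1). Apply (F2) to the partial sums and pass to the limit. Then $Z$ falls below half its mean with probability at most $\exp(-\eta^2e^{-2C_2R^m}N_1/32\sigma^2)$. ∎

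<u>Proof of Theorem 7.1</u>. Let $t>0$, and take $R$, $L$, $d$ successively large. Fix a set $I$ of $N_2$ sites. Let $\mathcal E_I$ be the event that all sites in $I$ are good, that the conclusions of Theorem 3.1 hold, and that $r\ge n+1-N_2$.

Take $w$ and $\Psi$ from Theorem 6.2. On $\mathcal E_I$, Theorem 6.2 (i) and Lemma 7.1 give

$$n+1-|S|+\#\{x\in S:w(x)<1\}\le N_2(1+\kappa_1\Lambda R^m).$$

Condition on all terms of (7.1) except $\varphi_{j_0+1}$. Its degree $D$ lies between $2d$ and $4d$. Apply Theorem 6.1 with

$$\alpha=\alpha_1,\qquad \Delta=M\tau,\qquad M=6C_1/\alpha_1,\qquad \tau=\tfrac12\sum_{y\in I}b_{y,R}\le1 .$$

By (7.2), $|\tau|_*\le CN_2R^m$. Divide (6.1) by $\gamma_D(Q(1))$, and use Lemma 7.2 and Theorem 6.2 (iii). After averaging over the other terms, we obtain

$$\operatorname{Prob}(\mathcal E_I)\le\exp\Big(N_2\big[C_3R^m+t-t(\kappa_2-\kappa_1)\Lambda R^m\big]\Big), \tag{7.4}$$

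where $C_3$ does not depend on $t$, $R$ or $L$. The number of possible sets $I$ is at most

$$(eN_1/N_2)^{N_2}\le\exp\big(N_2[C_2R^m+3]\big).$$

Now choose $t$ with $\frac12t(\kappa_2-\kappa_1)\Lambda\ge C_2+C_3+4$. Then choose $R\ge1$ large enough for the preceding results and for $(\kappa_2-\kappa_1)\Lambda R^m\ge2$, and then choose $L$. Summing (7.4) over $I$ and using Lemma 7.3, we find

$$\operatorname{Prob}\{r\ge n+1-N_2\}\le e^{-N_2}+e^{-c_1n}.$$

As $N_2$ is at least a positive constant times $n$, this proves (i).

By the Borel–Cantelli lemma, almost surely $r_d(f)\le n$ for all large admissible $d$. The other degrees have upper density at most $2\vartheta$. Letting $\vartheta$ run through $1,\frac12,\frac13,\dots$ and using the remark after Theorem 3.1, we obtain (ii). ∎

The hypothesis $m\ge2$ is needed only in Section 5, and it cannot be dropped. For $m=1$, Theorem 3.1 and the Haar property give $r=n+1$ almost surely in every degree.

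The constant $c$ comes from compactness arguments, and we have no useful estimate for it. Theorem 7.1 makes no assertion about uniqueness of the best approximation, or about nonsingularity of the completed system of [7]. The bound $\|\varphi_j\|\le1$ is used in an essential way in Lemma 7.1. The corresponding question for unconditioned Gaussian series remains open, as does the question for degrees just below a power of 2.

**References.**

1. D. Amelunxen and P. Bürgisser, Intrinsic volumes of symmetric cones and applications in convex programming, Math. Program., 149 (2015), 105–130.
2. M. Baran, Complex equilibrium measure and Bernstein type theorems for compact sets in $R^n$, Proc. Amer. Math. Soc., 123 (1995), 485–494.
3. A.T. Blomenhofer and A. Casarotti, Nondefectivity of invariant secant varieties, arXiv:2312.12335.
4. S.G. Bobkov and M. Ledoux, From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, Geom. Funct. Anal., 10 (2000), 1028–1052.
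5. L. Caravenna and S. Daneri, The disintegration of the Lebesgue measure on the faces of a convex function, J. Funct. Anal., 258 (2010), 3604–3661.
6. A. Goldsztejn, Optimality conditions for multivariate Chebyshev approximation: a survey, arXiv:2310.01851.
7. R. Hettich, A Newton-method for nonlinear Chebyshev approximation, in: Approximation Theory (Bonn, 1976), Lecture Notes in Math., 556, Springer, Berlin, 1976.
8. A. Kroó and A. Pinkus, Strong uniqueness, Surv. Approx. Theory, 5 (2010), 1–91.
9. H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math., 117 (1967), 37–52.
10. D.G. Larman, On a conjecture of Klee and Martin for convex bodies, Proc. London Math. Soc. (3), 23 (1971), 668–682.
11. J.C. Mairhuber, On Haar's theorem concerning Chebychev approximation problems having unique solutions, Proc. Amer. Math. Soc., 7 (1956), 609–615.
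12. A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged), 34 (1973), 335–343.
13. J.R. Rice, Tchebycheff approximation in several variables, Trans. Amer. Math. Soc., 109 (1963), 444–466.
14. V. Roshchina, N. Sukhorukova and J. Ugon, Uniqueness of solutions in multivariate Chebyshev approximation problems, arXiv:1908.11570.
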